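\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand\Z{{\mathbf{Z}}}
\newcommand\E{{\mathbf{E}}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\eps{\varepsilon}
\newcommand\id{{\mathrm{id}}}
\newcommand\supp{\operatorname{supp}}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{problem}[subsection]{Problem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{claim}[subsection]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[subsection]{Definition}
\newtheorem{example}[subsection]{Example}

\title[Shuffling inhomogeneous random walks]{Shuffling the steps of an inhomogeneous random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how the concentration probability of an inhomogeneous random walk in a group depends on the order of its steps. For lazy steps with a symmetric average, we show that its arithmetic and geometric means over all orders lie between two powers of the concentration probability of the homogeneous walk driven by that average. The exponents depend only on the laziness. If each step is symmetric, the lower bound holds for every order, so a random shuffle is the least concentrated order up to a power. We also prove an inverse Littlewood--Offord theorem for shuffled walks, and determine the finitely generated groups in which the order has a bounded effect.
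\end{abstract}

\maketitle

\section{Introduction}\label{section:introduction}

Fix a group $G$ with identity $\id$, and probability measures $\mu_1,\dots,\mu_n$ on $G$ with finite supports $A_1,\dots,A_n$. We call the $\mu_i$ \emph{steps}. The walk that takes these steps in turn has concentration probability
$$\rho(\mu_1,\dots,\mu_n):=\|\mu_n*\dots*\mu_1\|_\infty,$$
where $\mu*\mu'(g)=\sum_x\mu(x)\mu'(x^{-1}g)$.

Write $\check\mu(g)=\mu(g^{-1})$, and call $\mu$ \emph{symmetric} if $\check\mu=\mu$. The following two measures do not depend on the order of the steps:
$$\bar\mu:=\frac1n\sum_{i=1}^n\mu_i,\qquad \nu:=\frac1n\sum_{i=1}^n\check\mu_i*\mu_i .$$
For a symmetric probability measure $\lambda$, put
$$h_\lambda(t):=e^{-tn}\sum_{k\ge0}\frac{(tn)^k}{k!}\,\lambda^{*k}(\id).$$
This is the return probability of the homogeneous $\lambda$-walk after a Poisson number of steps with mean $tn$.

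In abelian groups, estimating $\rho$ is the Littlewood--Offord problem. Classical bounds are due to Erd\H{o}s \cite{E} and to S\'ark\"ozy and Szemer\'edi \cite{SSz}, and inverse theorems to Tao and Vu \cite{TV} and to Nguyen and Vu \cite{NgV}. The Fourier approach of Esseen \cite{Es} and Hal\'asz \cite{Hal} begins with a reduction to a homogeneous walk.

\begin{theorem}[Esseen--Hal\'asz reduction]\label{theorem:abelian}
If $G$ is abelian, then $\rho(\mu_1,\dots,\mu_n)\le h_\nu(1/2)$.
\end{theorem}

To see this, integrate $\prod_i|\hat\mu_i|\le\exp(-\frac12\sum_i(1-|\hat\mu_i|^2))$ over the dual group.

\subsection{Non-abelian results}
In a general group Theorem \ref{theorem:abelian} fails badly. In the free product of three groups of order two, take $n/3$ copies of the uniform measure on each factor. If equal steps are kept together then $\rho=1/8$, while $h_\nu(1/2)$ is exponentially small by Kesten's theorem \cite{K}.

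Tiep and Vu \cite{TiepV} and Ju\v{s}kevi\v{c}ius and \v{S}emetulskis \cite{JS} extended Erd\H{o}s's bound to non-abelian groups. Becker and Breuillard \cite{BB} obtained exponential bounds in semisimple algebraic groups. Inhomogeneous walks have also been estimated through volume growth \cite{VSC} and singular values \cite{SZ}. These bounds draw on the spreading power of the individual steps, and do not measure what is gained by interleaving different ones.

Our starting point is Nguyen's paper \cite{Ng}. It singles out the dependence on the order as a basic difficulty of the non-abelian problem, and notes that Tao's inverse theorem for homogeneous walks \cite{Tao} does not seem to apply. We take this dependence as the object of study. For a permutation $\sigma$ of $\{1,\dots,n\}$, set
$$\rho_\sigma:=\rho(\mu_{\sigma(1)},\dots,\mu_{\sigma(n)}).$$
Inside an expectation, $\sigma$ is always uniformly random.

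\begin{problem}\label{problem:order}
Given the steps, how small can $\rho_\sigma$ be made by reordering them, and how large is it for a typical order?
\end{problem}

Our main result compares both quantities with
$$\bar\rho:=\|\bar\mu^{*n}\|_\infty .$$
It holds in every group and at every size of $\bar\rho$, from constant to exponentially small.

\begin{theorem}[shuffling versus averaging]\label{theorem:main}
Let $0<p\le1/2$. Suppose that $\bar\mu$ is symmetric and that the steps are lazy, in the sense that
\begin{equation}\label{eqn:lazy}
\mu_i(\id)\ge p\qquad(1\le i\le n).
\end{equation}
Then, with $C=42/p^2$ and $c=p/(8+4\log(1/p))$,
$$\bar\rho^{\,C}\le\exp(\E\log\rho_\sigma)\le\E\rho_\sigma\le\bar\rho^{\,c}.$$
If moreover every $\mu_i$ is symmetric, then $\rho_\sigma\ge\bar\rho^{\,C}$ for every $\sigma$.
\end{theorem}

The first assertion covers the Littlewood--Offord steps $\frac12(\delta_\id+\delta_a)$, where $a$ runs through any multiset invariant under inversion. For symmetric lazy steps the two assertions give
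$$\min_\sigma\rho_\sigma\ge(\E\rho_\sigma)^{C/c},$$
so no order improves on a random shuffle by more than a fixed power. In particular, for such steps and fixed $p$, if a proportion $n^{-O(1)}$ of the orders have concentration at least $n^{-O(1)}$, then all orders do. Section \ref{section:examples} shows that neither the laziness nor the two symmetry hypotheses can be removed from the theorem.

The upper bound comes from a version of Theorem \ref{theorem:abelian} that needs no hypothesis on the steps.

\begin{theorem}[Esseen--Hal\'asz reduction for general groups]\label{theorem:upper}
For arbitrary steps and every $0<s\le1/4$,
$$\E\rho_\sigma\le h_\nu(s)^{\,1-e^{-1/(4s)}}.$$
If $h_\nu(s)\le\kappa s^{-D}$ for all $0<s\le1/4$, where $D\ge0$, then $\E\rho_\sigma\le e(4D+4)^D\kappa$.
\end{theorem}

For symmetric lazy steps, a constant change of time brings both exponents arbitrarily close to one. When the homogeneous walk decays regularly, the shuffle is optimal up to a constant factor.

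\begin{theorem}[the least concentrated order]\label{theorem:sharp}
Suppose that every $\mu_i$ is symmetric and satisfies \eqref{eqn:lazy}, where $0<p\le1/2$, and write $h=h_{\bar\mu}$. Then for all $T>0$ and $0<t\le p/2$,
$$h(T)^{\,1/(1-e^{-pT/4})}\le\min_\sigma\rho_\sigma\le\E\rho_\sigma\le h(t)^{\,1-e^{-p/(2t)}}.$$
If $h(t)\le Kt^{-D}h(1)$ for all $0<t\le1$, then $\min_\sigma\rho_\sigma$ and $\E\rho_\sigma$ are both within a factor $O_{p,K,D}(1)$ of $h(1)$.
\end{theorem}

Theorem \ref{theorem:upper} makes Tao's theorem available for shuffled walks. We first recall the structures involved.

\begin{definition}[coset nilprogression, \cite{BGT}]
A \emph{nilprogression} of rank $r$ and step $s$ is the set of words in generators $u_1,\dots,u_r$ of an $s$-step nilpotent group in which $u_j^{\pm1}$ occurs at most a prescribed number $N_j$ of times. A \emph{coset nilprogression} $HP$ is the preimage of a nilprogression in $G_0/H$, where $G_0\le G$ and $H$ is a finite normal subgroup of $G_0$. Given a nonempty finite set $X\subset G$, we say that $g$ is \emph{controlled} by $(HP,X)$ if some permutation $\omega$ of $X$ satisfies $g\in x\,HP\,\omega(x)^{-1}$ for all $x\in X$.
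\end{definition}

\begin{theorem}[inverse Littlewood--Offord for shuffled walks]\label{theorem:inverse}
Let $A>0$ and $0<\eps<1$, and let $n$ be sufficiently large in terms of $A,\eps$. Suppose that $\mu_i(a)\ge p_0$ for all $i$ and all $a\in A_i$, and that
$$\E\rho_\sigma\ge n^{-A}.$$
Then there are a coset nilprogression $HP$ and a nonempty set $X\subset G$ such that
\begin{enumerate}
\item the rank and step of $HP$ and the size of $X$ are $O(1)$;
\item $|HP|=O(n^{A+\eps})$;
\item for all but $O(n^\eps/p_0^2)$ indices $i$, every element of $A_i^{-1}A_i$ is controlled by $(HP,X)$.
\end{enumerate}
The implied constants depend only on $A$ and $\eps$.
\end{theorem}

The average in this theorem cannot be replaced by a single order.

\begin{example}\label{example:dihedral}
In the isometry group of $\Z$, let $a_i(x)=2i-x$ and let $\mu_i$ be uniform on $\{\id,a_i\}$. Let $x_k$ be the image of $0$ after the first $k$ steps, and put $y_k=x_k-k$. Then $y_k=\pm(y_{k-1}-1)$ with an independent fair sign, so $\E y_n^2=n$. An isometry is determined by its orientation and the image of $0$. By Chebyshev's inequality, $\rho(\mu_1,\dots,\mu_n)\gg n^{-1/2}$. However, the $a_i$ are distinct, and a pair $(HP,X)$ controls at most $|X||HP|$ elements.

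This example also shows that the bound $n^{-1+\delta}$ asserted for distinct steps in \cite[Theorem 1.6]{Ng} does not hold as stated. We use no result of \cite{Ng}.
\end{example}

Finally, we determine when a special order can be far more concentrated than a typical one.

\begin{theorem}[groups in which the order matters]\label{theorem:groups}
Let $G$ be finitely generated, with commutator subgroup $G'$.
\begin{enumerate}
\item If $G'$ is finite, then $\max_\sigma\rho_\sigma\le|G'|\min_\sigma\rho_\sigma$ for all steps.
\item If $G'$ is infinite, then for every $K$ there is $A>0$ such that, for infinitely many $n$, some symmetric steps with $\mu_i(\id)\ge1/2$ satisfy
$$\max_\sigma\rho_\sigma\ge n^{-A}\quad\text{and}\quad\E\rho_\sigma\le n^{-KA}.$$
\end{enumerate}
\end{theorem}

\subsection{Method of proof}
A shuffle samples the steps without replacement. As each step may occur only once, the steps that remain at a given time need not resemble the full list, and they are correlated with the position of the walk. A related comparison of matrix products sampled with and without replacement was conjectured by Recht and R\'e \cite{RR} and is false in general \cite{LL}. The proof of Theorem \ref{theorem:main} has three steps.

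\begin{enumerate}
\item For the upper bound we follow the decay of the $\ell^2$ norm, in the manner of Nash. As in the work of Pittet and Saloff-Coste \cite{PSC}, the trace of the regular representation replaces the Fourier integral. The remaining steps are controlled by a form of Tropp's matrix Chernoff bound \cite{Tr}, which has no dimension factor because the trace is normalized.

\item For symmetric steps we reject some moves, by the Metropolis--Hastings rule \cite{Has}, so that the walk keeps a prescribed distribution. The entropy cost is at most a sum of Dirichlet forms, and this sum does not depend on the order. Such changes of measure go back to Donsker and Varadhan \cite{DV}. See also \cite{HSV} for a comparison of the principal eigenvalue of a time-dependent parabolic operator with that of its time average.

\item When only $\bar\mu$ is symmetric, we apply the rejection rule to the walk averaged over the shuffle. The additional cost is the information that the current position carries about the next step. Each remaining step is equally likely to come next, so this information is $O(1/n)$ times the entropy of the position.
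\end{enumerate}

{\bf Notation.} Both $X\ll Y$ and $X=O(Y)$ mean that $|X|$ is at most a constant multiple of $Y$, and subscripts record what the constant depends on. Logarithms are natural. We write $\mu(x,y):=\mu(yx^{-1})$ for the transition kernel of $\mu$. For probability measures $\pi',\pi$ with $\supp\pi'\subset\supp\pi$, we use the standard bounds
\begin{equation}\label{eqn:divergences}
\sum_x\big(\sqrt{\pi'(x)}-\sqrt{\pi(x)}\big)^2\le\sum_x\pi'(x)\log\frac{\pi'(x)}{\pi(x)}\le\sum_x\frac{(\pi'(x)-\pi(x))^2}{\pi(x)},
\end{equation}
with the sums taken over $\supp\pi$.

Sections \ref{section:1}, \ref{section:2} and \ref{section:3} carry out the three steps, proving Theorems \ref{theorem:upper} and \ref{theorem:sharp} on the way. Theorems \ref{theorem:inverse} and \ref{theorem:groups} are deduced in Sections \ref{section:inverse} and \ref{section:groups}. The counterexamples are in Section \ref{section:examples}.

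\section{Proof of Theorem \ref{theorem:main}: first step}\label{section:1}

We begin with Theorem \ref{theorem:upper}, so for now the steps are arbitrary.

Let $\mathcal A$ be the norm-closed algebra generated by the left translations on $\ell^2(G)$. The functional $\tau(U)=\langle U\delta_\id,\delta_\id\rangle$ is positive on $\mathcal A$ and satisfies $\tau(UV)=\tau(VU)$. Every $U\in\mathcal A$ commutes with right translations, so $\|U\delta_x\|_2$ does not depend on $x$. Applying this to $U^{1/2}$ and using the triangle inequality, we get
\begin{equation}\label{eqn:trace}
\langle Uf,f\rangle\le\tau(U)
\end{equation}
whenever $U\in\mathcal A$ is positive semidefinite and $f$ is a probability measure.

Let $M_if=\mu_i*f$, and put
$$B_i=1-M_i^*M_i,\qquad B_R=\sum_{i\in R}B_i,\qquad B=\sum_{i=1}^nB_i .$$
Then $0\le B_i\le1$ and $h_\nu(s)=\tau(e^{-sB})$.

For matrices, the second part of the next claim follows from Lieb's concavity theorem, as in \cite{Tr}. We give a direct proof in $\mathcal A$.

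\begin{claim}\label{claim:Chernoff}
If $U\le V$ are self-adjoint elements of $\mathcal A$, then $\tau(e^U)\le\tau(e^V)$. If $R$ contains each index independently with probability $q$, then for $\theta\ge0$,
$$\E\,\tau(e^{-\theta B_R})\le\tau\big(e^{-q(1-e^{-\theta})B}\big).$$
\end{claim}

\begin{proof}(of Claim \ref{claim:Chernoff})
Let $V$ be self-adjoint and $W\ge0$. Write $Z=V-sW$ and $\varphi(s)=\tau(e^{Z})$. By Duhamel's formula,
$$\varphi'(s)=-\tau(We^Z),\qquad \varphi''(s)=\int_0^1\psi(u)\,du,\qquad \psi(u):=\tau(We^{uZ}We^{(1-u)Z}).$$
In particular $\varphi'\le0$, which proves the first assertion.

For any $Y\in\mathcal A$ the number $\tau(Y^*e^{uZ}Ye^{(1-u)Z})$ is nonnegative, being the trace of a product of two positive operators. With $Y=W$ it equals $\psi(u)$, and with $Y=ZW-WZ$ it equals $\psi''(u)$. Hence $\psi$ is nonnegative and convex. If also $W\le1$, then on $[0,1]$,
$$\psi(u)\le\psi(0)=\psi(1)=\tau(W^2e^Z)\le\tau(We^Z).$$
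So $0\le\varphi''\le-\varphi'$. The upper bound gives $\varphi'(s)\le e^{-s}\varphi'(0)$ for $s\ge0$. Integrating, and then using the convexity of $\varphi$,
$$(1-q)\varphi(0)+q\varphi(\theta)\le\varphi(0)+q(1-e^{-\theta})\varphi'(0)\le\varphi\big(q(1-e^{-\theta})\big).$$
Thus, after conditioning on the other indices, replacing the random term $\theta1_{i\in R}B_i$ by $q(1-e^{-\theta})B_i$ does not decrease the expected trace. We make this replacement for each $i$ in turn.
\end{proof}

For $0\le k\le n$ let
$$f_k=\mu_{\sigma(k)}*\dots*\mu_{\sigma(1)},\qquad R_k=\{\sigma(k+1),\dots,\sigma(n)\},\qquad m_k=\E\|f_k\|_2^2,$$
where $f_0=\delta_\id$. We smooth the sequence $m_k$ by setting
$$m(t)=\sum_{k=0}^n\binom nk t^k(1-t)^{n-k}m_k,\qquad \ell(t)=-\log m(t).$$
Note that $\ell(0)=0$. Split the walk after $k$ steps and use $\|\mu*\mu'\|_\infty\le\|\mu\|_2\|\mu'\|_2$. This gives $\E\rho_\sigma\le(m_k+m_{n-k})/2$ for every $k$, and therefore
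\begin{equation}\label{eqn:half}
\E\rho_\sigma\le m(1/2).
\end{equation}

\begin{lemma}\label{lemma:ode}
For $0\le t\le1/2$ and $0<s\le1/4$,
$$\ell(t)+2s\,\ell'(t)\ge-\log h_\nu(s).$$
\end{lemma}

\begin{proof}(of Lemma \ref{lemma:ode})
Given $\sigma(1),\dots,\sigma(k)$, the index $\sigma(k+1)$ is uniform on $R_k$. So for $k<n$,
$$m_k-m_{k+1}=\frac1{n-k}\,\E\langle B_{R_k}f_k,f_k\rangle .$$
Let $N$ be binomial with parameters $n,t$, independent of $\sigma$, and write $f=f_N$ and $R=R_N$. Then
$$m'(t)=n\sum_{k=0}^{n-1}\binom{n-1}k t^k(1-t)^{n-1-k}(m_{k+1}-m_k)=-\frac{\E\langle B_Rf,f\rangle}{1-t}.$$

The set $R$ contains each index independently with probability $1-t$. Take $\theta=2s/(1-t)$. As $\theta\le1$, we have $(1-t)(1-e^{-\theta})\ge s$. Since \eqref{eqn:trace} holds for every realization of $(f,R)$, Claim \ref{claim:Chernoff} gives
$$\E\langle e^{-\theta B_R}f,f\rangle\le\E\,\tau(e^{-\theta B_R})\le h_\nu(s).$$
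The expected spectral measure of $B_R$ at the vector $f$ has total mass $m(t)$. By Jensen's inequality for this measure,
$$\E\langle e^{-\theta B_R}f,f\rangle\ge m(t)\exp\Big(-\frac{\theta\,\E\langle B_Rf,f\rangle}{m(t)}\Big)=\exp\big(-\ell(t)-2s\ell'(t)\big).$$
The last two displays prove the lemma.
\end{proof}

\begin{proof}(of Theorem \ref{theorem:upper})
Fix $s$, multiply the inequality of Lemma \ref{lemma:ode} by $e^{t/(2s)}$, and integrate over $[0,1/2]$. The result is
$$\ell(1/2)\ge-(1-e^{-1/(4s)})\log h_\nu(s),$$
and \eqref{eqn:half} gives the first assertion.

For the second, take $s=t/(2D+2)$ in the lemma. Then for $0<t\le1/2$,
$$\big(t^{D+1}\ell(t)\big)'\ge(D+1)t^D\Big(-\log\kappa+D\log\frac t{2D+2}\Big).$$
Integration gives $\ell(1/2)\ge-\log\kappa-D\log(4D+4)-D/(D+1)$, and we use \eqref{eqn:half} again.
\end{proof}

From here to the end of Section \ref{section:3} we assume that \eqref{eqn:lazy} holds and that $\bar\mu$ is symmetric. Let $\bar M=\frac1n\sum_iM_i$, and set
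$$L=n(1-\bar M),\qquad h(t)=h_{\bar\mu}(t)=\tau(e^{-tL}),\qquad \gamma(t)=-\log h(t).$$
The operator $L$ is positive semidefinite, so $h$ is the Laplace transform of a probability measure on $[0,\infty)$. Hence $\gamma$ is nondecreasing and concave, with $\gamma(0)=0$.

\begin{claim}\label{claim:compare}
For all $s,t>0$,
$$h_\nu(s)\le h(2ps),\qquad \bar\rho\le h(p),\qquad h(t)\le\bar\rho^{\,(1-e^{-t})/(2+\log(1/p))}.$$
\end{claim}

\begin{proof}(of Claim \ref{claim:compare})
Write $M_i=p+(1-p)U_i$ with $\|U_i\|\le1$. Expanding and using $U_i^*U_i\le1$, we get
$$M_i^*M_i\le1-p(2-M_i-M_i^*).$$
Summing over $i$ gives $B\ge2pL$. The first inequality now follows from Claim \ref{claim:Chernoff}.

The spectrum of $\bar M$ lies in $[2p-1,1]$, where $|x|\le e^{-(1-x^2)/2}\le e^{-p(1-x)}$. So for every $g\in G$,
$$\bar\mu^{*n}(g)=\langle\bar M^n\delta_\id,\delta_g\rangle\le\big\||\bar M|^{n/2}\delta_\id\big\|_2\,\big\||\bar M|^{n/2}\delta_g\big\|_2=\tau(|\bar M|^n)\le h(p).$$

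For the third inequality, the sequence $b_k=-\log\|\bar\mu^{*k}\|_\infty$ is nondecreasing and subadditive. Put $y=b_n/(2n)$. Then $b_k\ge ky$ for $0\le k\le n$, because $b_n\le\lceil n/k\rceil b_k$ when $k\ge1$. Also $y\le\frac12\log(1/p)$ by \eqref{eqn:lazy}. A Poisson variable of mean $tn$ stochastically dominates a binomial variable with parameters $n$ and $q=1-e^{-t}$. Therefore
$$h(t)\le(1-q+qe^{-y})^n\le\exp\Big(-\frac{qny}{1+y}\Big)\le\exp\Big(-\frac{q\,b_n}{2+\log(1/p)}\Big).\qedhere$$
\end{proof}

Theorem \ref{theorem:upper} with $s=t/(2p)$ now gives
\begin{equation}\label{eqn:upper}
\E\rho_\sigma\le h(t)^{\,1-e^{-p/(2t)}}\qquad(0<t\le p/2).
\end{equation}
Take $t=p/2$ and apply the last part of Claim \ref{claim:compare}. Since $(1-e^{-1})(1-e^{-p/2})\ge p/4$, we obtain $\E\rho_\sigma\le\bar\rho^{\,c}$. This is the upper bound of Theorem \ref{theorem:main}.

\section{Proof of Theorem \ref{theorem:main}: second step}\label{section:2}

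We turn to lower bounds. Fix a finitely supported function $\phi\ge0$ on $G$ with $\|\phi\|_2=1$, and write
$$\pi=\phi^2,\qquad \mathcal V=\log\|\phi\|_1^2,\qquad \mathcal E=\langle L\phi,\phi\rangle=\frac12\sum_{i=1}^n\sum_{x,y}\mu_i(x,y)\big(\phi(x)-\phi(y)\big)^2 .$$

Let $\lambda_1,\dots,\lambda_N$ be steps with $\lambda_k(\id)\ge p$, and let $\alpha_k:G\times G\to[0,1]$ be any functions. They define a \emph{steered walk} $Y_0,\dots,Y_N$ as follows. The starting point $Y_0$ has law $\pi$. At time $k$ we draw a proposal $Y_k'$ from $\lambda_k(Y_{k-1},\cdot)$. With probability $\alpha_k(Y_{k-1},Y_k')$ we set $Y_k=Y_k'$, and otherwise we set $Y_k=Y_{k-1}$.

The point of the next lemma is that the cost of steering is quadratic in the rejection probabilities.

\begin{lemma}\label{lemma:steer}
If $Y_N\in\supp\pi$ almost surely, then
$$-\log\rho(\lambda_1,\dots,\lambda_N)\le\mathcal V+\E\log\frac{\phi(Y_0)}{\phi(Y_N)}+\frac1p\sum_{k=1}^N\E\big(1-\alpha_k(Y_{k-1},Y_k')\big)^2 .$$
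\end{lemma}

\begin{proof}(of Lemma \ref{lemma:steer})
Let $Q_k$ be the transition kernel of the steered walk at time $k$. Keeping only the paths that this walk can follow, we have
\begin{align*}
\rho(\lambda_1,\dots,\lambda_N)\,\|\phi\|_1^2&\ge\sum_{y_0,\dots,y_N}\phi(y_0)\phi(y_N)\prod_{k=1}^N\lambda_k(y_{k-1},y_k)\\
&\ge\E\Big[\frac{\phi(Y_N)}{\phi(Y_0)}\prod_{k=1}^N\frac{\lambda_k(Y_{k-1},Y_k)}{Q_k(Y_{k-1},Y_k)}\Big].
\end{align*}
Take logarithms and apply Jensen's inequality. It remains to bound the relative entropy of $Q_k(x,\cdot)$ with respect to $\lambda_k(x,\cdot)$. Fix $k$ and $x$, and put $r(y)=1-\alpha_k(x,y)$. By \eqref{eqn:divergences} this relative entropy is at most
$$\sum_{y\ne x}\lambda_k(x,y)r(y)^2+\frac1{\lambda_k(\id)}\Big(\sum_{y\ne x}\lambda_k(x,y)r(y)\Big)^2 .$$
By Cauchy--Schwarz the second term is at most $(1-p)/p$ times the first. The total is therefore at most $p^{-1}\sum_y\lambda_k(x,y)r(y)^2$, as required.
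\end{proof}

We choose the functions $\alpha_k$ by the Metropolis--Hastings rule.

\begin{claim}\label{claim:MH}
Let $(Y,Y')$ have a finitely supported joint law $F$. Set
$$\alpha(x,y)=\min\{1,F(y,x)/F(x,y)\},$$
with $\alpha(x,y)=1$ if $F(x,y)=0$. Moving from $Y$ to $Y'$ with probability $\alpha(Y,Y')$ preserves the law of $Y$, and
$$\E\big(1-\alpha(Y,Y')\big)^2\le2\sum_{x,y}\big(\sqrt{F(x,y)}-\sqrt{F(y,x)}\big)^2 .$$
\end{claim}

\begin{proof}(of Claim \ref{claim:MH})
The mass moved from $x$ to $y\ne x$ is $\min\{F(x,y),F(y,x)\}$. This is symmetric in $x,y$, so the law is preserved. An ordered pair contributes to the expectation only if $F(x,y)>F(y,x)$, and then it contributes
$$\frac{(F(x,y)-F(y,x))^2}{F(x,y)}\le4\big(\sqrt{F(x,y)}-\sqrt{F(y,x)}\big)^2 .$$
At most one of $(x,y)$ and $(y,x)$ contributes.
\end{proof}

Suppose now that every $\mu_i$ is symmetric, and fix any $\sigma$. Take $\lambda_k=\mu_{\sigma(k)}$ for $1\le k\le n$, and let $\alpha_k$ come from Claim \ref{claim:MH} with $F(x,y)=\pi(x)\lambda_k(x,y)$. By induction every $Y_k$ has law $\pi$, so the middle term in Lemma \ref{lemma:steer} vanishes. As $\lambda_k$ is symmetric,
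$$\E\big(1-\alpha_k(Y_{k-1},Y_k')\big)^2\le2\sum_{x,y}\lambda_k(x,y)\big(\phi(x)-\phi(y)\big)^2 .$$
Summing over $k$, we find
\begin{equation}\label{eqn:every:phi}
-\log\rho_\sigma\le\mathcal V+\frac4p\,\mathcal E .
\end{equation}

By truncating and renormalizing, \eqref{eqn:every:phi} extends to all summable $\phi\ge0$ with $\|\phi\|_2=1$. The function $e^{-sL/2}\delta_\id$ is a probability measure whose squared $\ell^2$ norm is $h(s)$. Thus
\begin{equation}\label{eqn:test}
\phi=h(s)^{-1/2}e^{-sL/2}\delta_\id\quad\text{has}\quad\mathcal V=\gamma(s),\quad\mathcal E=\gamma'(s).
\end{equation}
Consequently
\begin{equation}\label{eqn:every}
-\log\rho_\sigma\le\gamma(s)+\frac4p\gamma'(s)\qquad\text{for all }s\ge0 .
\end{equation}

Concavity of $\gamma$ and Claim \ref{claim:compare} give
\begin{equation}\label{eqn:gamma}
\gamma'(1)\le\gamma(1)\le\frac{\gamma(p)}p\le\frac1p\log\frac1{\bar\rho}.
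\end{equation}
So \eqref{eqn:every} at $s=1$ yields $\rho_\sigma\ge\bar\rho^{\,5/p^2}$, which proves the last assertion of Theorem \ref{theorem:main}.

\begin{proof}(of Theorem \ref{theorem:sharp})
The upper bound is \eqref{eqn:upper}. For the lower bound, multiply \eqref{eqn:every} by $e^{ps/4}$ and integrate over $[0,T]$. This gives
$$-(1-e^{-pT/4})\log\rho_\sigma\le\gamma(T).$$

Now assume that $h(t)\le Kt^{-D}h(1)$ on $(0,1]$. Then
$$\gamma'(1)\le2\big(\gamma(1)-\gamma(1/2)\big)\le2\log(2^DK),$$
so \eqref{eqn:every} gives $\rho_\sigma\ge(2^DK)^{-8/p}h(1)$ for every $\sigma$. In the other direction, $h_\nu(s)\le h(2ps)\le K(2p)^{-D}h(1)s^{-D}$ for $s\le1/4$, and the second part of Theorem \ref{theorem:upper} applies.
\end{proof}

\section{Proof of Theorem \ref{theorem:main}: third step}\label{section:3}

The individual steps are no longer assumed symmetric. A particular order may then have a drift that is expensive to resist, so we keep the law $\pi$ only on average over $\sigma$.

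Let $\phi$ be finitely supported as before, and let $N\le\lceil n/2\rceil$. Choose $\sigma$ at random, and independently choose $Y_0$ with law $\pi$. We run the steered walk with $\lambda_k=\mu_{\sigma(k)}$, $1\le k\le N$, defining the $\alpha_k$ recursively. Once $\alpha_1,\dots,\alpha_{k-1}$ are known, let $F_k$ be the joint law of $(Y_{k-1},Y_k')$, \emph{averaged over $\sigma$}, and obtain $\alpha_k$ from $F_k$ by Claim \ref{claim:MH}. The functions $\alpha_k$ are deterministic, and the unconditional law of each $Y_k$ is $\pi$.

Fix $k\le N$, and let $\pi_i$ be the law of $Y_{k-1}$ conditioned on $\sigma(k)=i$. Then
\begin{equation}\label{eqn:F}
\frac1n\sum_i\pi_i=\pi,\qquad F_k(x,y)=\frac1n\sum_i\pi_i(x)\mu_i(x,y).
\end{equation}
If the steps were sampled with replacement, all the $\pi_i$ would equal $\pi$. The next lemma shows that they are close to it.

\begin{lemma}\label{lemma:information}
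We have $\sum_{i=1}^n\|\sqrt{\pi_i}-\phi\|_2^2\le2\mathcal V$.
\end{lemma}

\begin{proof}(of Lemma \ref{lemma:information})
Write $Y=Y_{k-1}$ and $R=\{\sigma(k),\dots,\sigma(n)\}$. The set $R$ is uniform among the subsets of size $r=n-k+1$, and $r\ge n/2$. Since $Y$ depends on $\sigma$ only through $\sigma(1),\dots,\sigma(k-1)$, the index $\sigma(k)$ is uniform on $R$ conditionally on $(Y,R)$.

For $x\in\supp\pi$, put
$$w_i(x)=\frac{\pi_i(x)}{\pi(x)},\qquad W(x,R)=\prod_{i\in R}w_i(x).$$
By \eqref{eqn:divergences} and the conditional uniformity just noted,
\begin{equation}\label{eqn:information}
\frac1n\sum_i\|\sqrt{\pi_i}-\phi\|_2^2\le\E\log w_{\sigma(k)}(Y)=\frac1r\,\E\log W(Y,R).
\end{equation}

For fixed $x$, the nonnegative numbers $w_1(x),\dots,w_n(x)$ have mean one. Maclaurin's inequality for elementary symmetric means therefore gives $\E W(x,R)\le1$. It follows that
$$\E\big[\pi(Y)W(Y,R)\big]\le\E\sum_{x\in\supp\pi}\pi(x)W(x,R)\le1 .$$
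Applying Jensen's inequality twice,
$$\E\log W(Y,R)\le\E\log\frac1{\pi(Y)}\le2\log\E\frac1{\phi(Y)}=\mathcal V .$$
Insert this in \eqref{eqn:information} and use $r\ge n/2$.
\end{proof}

We can now estimate how far $F_k$ is from being symmetric. By \eqref{eqn:F} and the triangle inequality in $\ell^2(\{1,\dots,n\})$,
$$\Big(\sqrt{F_k(x,y)}-\phi(x)\sqrt{\bar\mu(x,y)}\Big)^2\le\frac1n\sum_i\mu_i(x,y)\big(\sqrt{\pi_i(x)}-\phi(x)\big)^2 .$$
By Lemma \ref{lemma:information}, the sum of the right side over $x,y$ is at most $2\mathcal V/n$. The kernel $\bar\mu(x,y)$ is symmetric, and $\sum_{x,y}\bar\mu(x,y)(\phi(x)-\phi(y))^2=2\mathcal E/n$. So the triangle inequality in $\ell^2(G\times G)$ gives
$$\sum_{x,y}\Big(\sqrt{F_k(x,y)}-\sqrt{F_k(y,x)}\Big)^2\le\Big(\sqrt{2\mathcal E/n}+2\sqrt{2\mathcal V/n}\Big)^2\le\frac{4\mathcal E+16\mathcal V}n .$$
Hence, by Claim \ref{claim:MH},
$$\E\big(1-\alpha_k(Y_{k-1},Y_k')\big)^2\le\frac{8\mathcal E+32\mathcal V}n .$$

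Each $\sigma$ has positive probability, so $Y_N\in\supp\pi$ almost surely given $\sigma$. Apply Lemma \ref{lemma:steer} conditionally on $\sigma$, and then average. The middle term averages to zero, since $Y_0$ and $Y_N$ both have law $\pi$. We obtain
$$-\E\log\rho(\mu_{\sigma(1)},\dots,\mu_{\sigma(N)})\le\mathcal V+\frac Nn\cdot\frac{8\mathcal E+32\mathcal V}p .$$

Split the shuffled list into two blocks of lengths $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Each block is distributed as an initial segment of a random shuffle, and $\rho_\sigma$ is at least the product of the concentration probabilities of the two blocks. Therefore
$$-\E\log\rho_\sigma\le\frac{34\mathcal V+8\mathcal E}p .$$
This again extends to summable $\phi$ by truncation. The formulas \eqref{eqn:test} and \eqref{eqn:gamma} use the symmetry of $\bar\mu$ only, and with $s=1$ they give
$$-\E\log\rho_\sigma\le\frac{42}{p^2}\log\frac1{\bar\rho}.$$
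The remaining inequality $\exp(\E\log\rho_\sigma)\le\E\rho_\sigma$ is Jensen's, so Theorem \ref{theorem:main} is proved. \qed

\medskip
The loss in the exponent of the lower bound in Theorem \ref{theorem:sharp} is necessary, by Example \ref{example:cube}. We do not know whether the same is true of the upper bound.

\begin{problem}
Is there an absolute constant $t>0$ such that $\E\rho_\sigma\le h_{\bar\mu}(t)$ for all symmetric steps with $\mu_i(\id)\ge1/2$?
\end{problem}

\section{The inverse Littlewood--Offord problem for shuffled walks}\label{section:inverse}

We use the following form of Tao's inverse theorem for measures. The original statement bounds the mean square of a norm attached to $(HP,X)$ outside an exceptional set, and this form follows from it by Markov's inequality.

\begin{theorem}[\cite{Tao}]\label{theorem:Tao}
Let $d,\eps>0$, and let $N$ be sufficiently large in terms of $d,\eps$. Suppose that $\eta$ is a symmetric probability measure on a discrete group with
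$$\|\eta^{*N}\|_2^{-2}\le N^d\|\eta\|_2^{-2}.$$
Then there are a coset nilprogression $HP$ of rank and step $O_{d,\eps}(1)$ and size $O_{d,\eps}(N^d\|\eta\|_2^{-2})$, and a nonempty set $X$ of size $O_{d,\eps}(1)$, such that the elements not controlled by $(HP,X)$ have $\eta$-measure $O_{d,\eps}(N^{\eps-1})$.
\end{theorem}

\begin{proof}(of Theorem \ref{theorem:inverse})
Choose $0<s\le1/4$, depending on $A$ and $\eps$, so that $A/(1-e^{-1/(4s)})\le A+\eps/2$. By Theorem \ref{theorem:upper},
$$h_\nu(s)\ge n^{-A-\eps/2}.$$
Let $\eta=(\delta_\id+\nu)/2$ and $N=\lfloor sn/2\rfloor$. Convolution by $\eta$ is the operator $1-B/(2n)$, and $0\le B\le n$. As $1-x\ge e^{-2x}$ on $[0,1/2]$, for large $n$ we have
$$\|\eta^{*N}\|_2^2=\tau\big((1-B/(2n))^{2N}\big)\ge\tau(e^{-2NB/n})\ge h_\nu(s)\ge N^{-A-\eps}.$$
Also $1\le\|\eta\|_2^{-2}\le4$. So Theorem \ref{theorem:Tao} applies with $d=A+\eps$, and gives (1) and (2).

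If $A_i^{-1}A_i$ contains an uncontrolled element, then the term $\check\mu_i*\mu_i/(2n)$ of $\eta$ gives the uncontrolled elements mass at least $p_0^2/(2n)$. Their total mass is $O(n^{\eps-1})$, which proves (3).
\end{proof}

\section{Proof of Theorem \ref{theorem:groups}}\label{section:groups}

Suppose first that $G'$ is finite. The image of the walk in the abelian group $G/G'$ has a concentration probability $\rho'$ that does not depend on the order. Clearly $\rho'/|G'|\le\rho_\sigma\le\rho'$, and (1) follows.

For (2) we use one construction throughout. Given generators $a_1,\dots,a_k$ of a group $\Gamma$, let $n=km$ and take $m$ copies of each step
$$\tfrac12\delta_\id+\tfrac14\delta_{a_j}+\tfrac14\delta_{a_j^{-1}}.$$
Here $\Gamma$ and its generators are fixed, and $m\to\infty$. If equal steps are kept together, the walk ends in
$$S_m=\{a_k^{e_k}\cdots a_1^{e_1}:|e_j|\le m\},$$
so $\max_\sigma\rho_\sigma\ge1/|S_m|$. Suppose that the balls of radius $r$ in $\Gamma$ have $\gg r^D$ elements. Varopoulos's theorem \cite{VSC} then gives $\bar\rho\ll n^{-D/2}$, and Theorem \ref{theorem:main} gives $\E\rho_\sigma\ll n^{-cD/2}$ with $c>0$ absolute. It therefore suffices to arrange that
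\begin{equation}\label{eqn:goal}
|S_m|\ll m^{A_0},\quad A_0\ge1,\quad\text{with $D/A_0$ arbitrarily large},
\end{equation}
and to take $A=2A_0$.

The group $\Gamma$ need not be a subgroup of $G$. It is enough that every finite subset of $\Gamma$ is mapped injectively by some homomorphism $\Gamma\to G$. Indeed, a homomorphism that is injective on the ball of radius $n$ preserves every $\rho_\sigma$. Assume that $G'$ is infinite. There are three cases.

\medskip
\noindent{\bf Case 1: $G$ is not virtually nilpotent.} Take $\Gamma=G$ with any finite generating set, and $A_0=k$. By Gromov's theorem \cite{Gr}, in the form proved in \cite{DW}, the balls have $\gg r^D$ elements for every $D$. This gives \eqref{eqn:goal}.

\medskip
\noindent{\bf Case 2: $G$ is virtually nilpotent but not virtually abelian.} Then $G$ has a non-abelian torsion-free nilpotent subgroup. In it, choose a non-central element $x$ of the second center, and an element $y$ that does not commute with $x$. The commutator $[x,y]$ is central in this subgroup and has infinite order, so $\langle x,y\rangle$ is the integer Heisenberg group.

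Let $\Gamma$ be the free two-step nilpotent group on $a_1,\dots,a_k$. Its growth degree is $k+2\binom k2=k^2$. For $u,v\in\Z^k$, consider the homomorphism $a_j\mapsto x^{u_j}y^{v_j}$, and a nontrivial element
$$\prod_ja_j^{e_j}\prod_{i<j}[a_i,a_j]^{e_{ij}}$$
of $\Gamma$. If some $e_j\ne0$, this element is in the kernel only if $\sum_je_ju_j=0$. If all $e_j=0$, it is in the kernel only if $\sum_{i<j}e_{ij}(u_iv_j-u_jv_i)=0$. In either case a nonzero polynomial in $(u,v)$ must vanish. We can choose $(u,v)$ to avoid any finite number of these conditions, so the required homomorphisms exist. Now \eqref{eqn:goal} holds with $A_0=k$ and $D=k^2$.

\medskip
\noindent{\bf Case 3: $G$ is virtually abelian.} Let $V$ be a free abelian normal subgroup of finite index $q$. By Schur's theorem, a group whose center has finite index has a finite commutator subgroup. So $V$ is not central, and there are $b\in G$ and $v\in V$ that do not commute.

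Form the external semidirect product $V^k\rtimes\langle b\rangle$, with $b$ acting on each factor by conjugation. For $u\in\Z^k$, the map
$$\big((w_1,\dots,w_k),b^e\big)\longmapsto w_1^{u_1}\cdots w_k^{u_k}\,b^e$$
is a homomorphism to $G$. A given nontrivial element is in its kernel only for $u$ in a proper affine subspace, possibly empty. So again the required homomorphisms exist.

Let $v_j$ be the copy of $v$ in the $j$th factor, put $a_j=v_jbv_j^{-1}$, and let $\Gamma=\langle a_1,\dots,a_k\rangle$. The elements $a_ja_k^{-1}$ with $j<k$ lie in $V^k$ and are linearly independent, so we may take $D=k-1$. Since $b^q$ acts trivially on $V$, it is central in the semidirect product, and $a_j^q=b^q$ for every $j$. Reducing the exponents modulo $q$ shows that $|S_m|\ll m$. Thus \eqref{eqn:goal} holds with $A_0=1$. \qed

\section{The hypotheses of Theorem \ref{theorem:main}}\label{section:examples}

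Laziness is needed already in $\Z$. With equally many steps $\delta_1$ and $\delta_{-1}$, every order has $\rho_\sigma=1$, while $\bar\rho\to0$.

For the symmetry hypotheses we use the lamplighter group $(\Z/2\Z)\wr\Z$. Reading a product from left to right, the generator $u$ moves the lamplighter one site to the right, and the generator $w$ switches the lamp at the current site. Write $\lambda_a=(\delta_\id+\delta_a)/2$.

Suppose that a block of consecutive factors consists only of $\lambda_u$ and $\lambda_w$, and contains $j$ occurrences of $\lambda_u*\lambda_w$. Condition on the moves. Each occurrence in which the move is made randomizes a different lamp, and the number $J$ of such occurrences is binomial with parameters $j,1/2$. The whole walk is no more concentrated than the block, so
\begin{equation}\label{eqn:lamps}
\rho\le\E\,2^{-J}=(3/4)^j .
\end{equation}

\begin{example}[symmetric average, non-symmetric steps]
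Take $m$ copies each of $\lambda_u$, $\lambda_{u^{-1}}$ and $\lambda_w$. The average is a fixed symmetric measure on an amenable group, so $\bar\rho=e^{-o(n)}$ by Kesten's theorem \cite{K}. By \eqref{eqn:lamps}, some order has $\rho_\sigma\le(3/4)^m$. Hence the last assertion of Theorem \ref{theorem:main} requires the symmetry of the individual steps.
\end{example}

\begin{example}[non-symmetric average]
Take $m$ copies each of $\lambda_u$ and $\lambda_w$, and one copy of $\lambda_{u^{-r}}$, where $n=2m+1$ and $r=\lfloor\sqrt n\rfloor$. A random order contains on average $m^2/n$ occurrences of $\lambda_u*\lambda_w$. In any order, at least half of the occurrences lie on one side of the exceptional step. By \eqref{eqn:lamps}, $-\E\log\rho_\sigma\gg n$.

The homogeneous walk, however, can use $u^{-r}$ repeatedly. Consider the event that it does so exactly when the lamplighter stands at site $r$. This requires at most $n/r$ such jumps, so the event has probability at least $(1-\frac1{2n})^n(2n)^{-n/r}$. On this event the lamplighter stays in $[0,r]$, and the walk ends at one of at most $(r+1)2^{r+1}$ elements. Thus $-\log\bar\rho\ll\sqrt n\log n$, and the lower bound for the geometric mean fails.
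\end{example}

\begin{example}[the exponent in Theorem \ref{theorem:sharp}]\label{example:cube}
In $(\Z/2\Z)^n$, let $\mu_i$ be uniform on the $i$th factor. Then $\rho_\sigma=2^{-n}$ for every $\sigma$, whereas $h(T)=2^{-n}(1+e^{-T})^n$. So for no fixed $T$ is $\rho_\sigma\gg h(T)$, and the exponent in the lower bound must exceed one by at least a constant multiple of $e^{-T}$.
\end{example}

\end{document}
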